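# An $O(n^{3-c}L)$ Algorithm for Convex Feasibility and Convex Quadratic Programming with a Memoryless Separation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that finds a point of a convex set $K\subset\mathbb R^n$, described by a separation oracle, with an expected $O(n^{3-c}L)$ arithmetic operations and $O(n^{1+\varepsilon}L)$ oracle calls. Here $K$ contains a ball of radius $r$ and lies in a known ball of radius $R$, $L=\log(2R/r)$, $\varepsilon>0$ is arbitrary, and $c=c(\varepsilon)>0$. Arithmetic is exact, and the oracle's answer must be a fixed function of the query. For such oracles this disproves the conjecture that the problem requires $\Omega(n^3L)$ time. The same bounds hold for minimizing a dense convex quadratic over $K$, with probability $2/3$, when $L$ includes the number of bits of accuracy.

**Key Words.** Cutting plane methods, Convex quadratic programming, Separation oracles, Rank-one updates, Randomized algorithms.

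## 1. Introduction

The algorithm of Monteiro and Adler [12] solves a convex quadratic program of size $L$ with $O(n^3L)$ arithmetic operations. This bound is a product of $O(nL)$ rank-one updates and $O(n^2)$ operations for each. The same product is the best known bound when the constraints are produced one at a time by a separation oracle. We show that a randomized algorithm can do better by a power of $n$.

Given $y$, a separation oracle for $K$ either accepts $y$ as a point of $K$, or returns $a\ne0$ with $a^T(y'-y)\ge0$ for all $y'\in K$. We call the oracle *memoryless* if its answer is a measurable function of $y$, fixed before the algorithm starts. No other regularity is assumed.

The ellipsoid method finds a point of $K$ with $O(n^4L)$ operations. Vaidya [16] reduced the number of calls to $O(n\log(nR/r))$, at the price of a matrix inversion per call. Following Lee, Sidford and Wong [10], Jiang, Lee, Song and Wong [9] brought the work down to $O(n^2)$ per call. They conjectured that the problem requires $\Omega(n^3\log(nR/r))$ time [9, Conjecture 1.7].

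For explicit programs, updates can be postponed and merged by fast matrix multiplication [4]. With an oracle, each new cut seems to need a matrix-vector product before the next query can be chosen. For memoryless oracles, a recent preprint [17] states an $\Omega(n^3L)$ lower bound for deterministic algorithms when $L\ge n$. For unrestricted randomized algorithms it states $n^{7/3}L$, up to logarithmic factors. We do not use these bounds.

**Theorem 1.1.** *For every $\varepsilon>0$ there are $c>0$ and a randomized algorithm, in exact real arithmetic, with the following property. Let $K\subset\mathbb R^n$ contain a ball of radius $r$, lie in the ball of radius $R$ about the origin, and have a memoryless separation oracle. Put $L=\log(2R/r)$. The algorithm finds a point of $K$ with an expected $O(n^{1+\varepsilon}L)$ calls and $O(n^{3-c}L)$ operations.*

The algorithm replaces the matrix-vector product by a cheaper, noisy one. If the oracle's answers are insensitive to the noise, we collect many nearly orthogonal cuts for the price of one exact product. If they are sensitive, we say that we have met a *wall*. The cut returned is then a random vector, and tilting the distribution of the noise moves its mean in many directions. Since the oracle has no memory, we can return to the wall with tilted noise. The wall thus becomes a supply of valid inequalities in all these directions.

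Several ingredients are borrowed. The homogeneous rescaling setting is as in [7], and freezing coordinates during a walk comes from discrepancy theory [11]. Postponed low-rank updates come from [12] and [4], and the use of sketches to detect large changes from [1]. Walls appear in lower bounds in [2]. Gaussian queries are reweighted in [3], and influential directions are estimated from queries in [8].

Section 2 fixes the model and the tools. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 derives Theorem 1.1 and its consequence for quadratic programming. Section 6 contains remarks.

## 2. Theoretical Background

An operation is an arithmetic operation, a square root, a comparison, or the draw of a standard normal or uniform number. Until Section 5 we treat a homogeneous problem. There is an unknown convex cone $\mathcal C\subset\mathbb R^n$ with nonempty interior. A *cut* is a vector $g$ with $g^Tx\ge0$ on $\mathcal C$. A positive combination of nonzero cuts is a nonzero cut.

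**Assumption 2.1.** A matrix $B$ with $n$ columns and at most $2n$ rows is given. A memoryless oracle, given $Bx$, either accepts or returns a vector $a$ such that $g=B^Ta$ is a nonzero cut with $g^Tx\le0$.

The algorithm stops whenever the oracle accepts.

Fix a small constant $\delta>0$, assume that $n$ is large, and put
$$T=\lceil n^\delta\rceil,\qquad \beta=T^{-2/3}.$$
We write $\mathrm{poly}$ for $T^{O(1)}$, with an exponent independent of $\delta$. We take $\delta$ so small that every such quantity below is at most $n^{0.01}$. The letter $C$ denotes absolute constants, and *negligible* means smaller than every power of $1/n$. The Euclidean, operator and Hilbert-Schmidt norms are $|\cdot|$, $|\cdot|_{op}$ and $|\cdot|_{HS}$.

We use three standard facts.

**(F1)** Products, inverses and Cholesky factors of order $n$ cost $O(n^{2.38})$ operations [6]. So does the diagonalization of a symmetric matrix with relative backward error $n^{-C}$ [14]. A matrix product with dimensions $n,n,n^{0.17}$, in any order, costs $n^{2+o(1)}$ [5].

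**(F2)** Let $\omega_1,\dots,\omega_m$ be independent standard normal vectors in a subspace of $\mathbb R^n$, with $Tn\le m\le n^2$. Except with negligible probability, for all $x$ and all index sets $\mathcal L$,
$$\sum_{l\in\mathcal L}(\omega_l^Tx)^2\le C(n+|\mathcal L|\log n)|x|^2,\qquad \sum_{l\le m}(\omega_l^Tx)^2\le2m|x|^2 .$$
This follows from the tail bound for the norm of a Gaussian matrix and a union bound.

**(F3)** Let $X$ be a random matrix of size $n^{O(1)}$ for which $|X|_{op}$, $|\mathbb EXX^T|_{op}$ and $|\mathbb EX^TX|_{op}$ are at most $Cn$. Except with negligible probability, the mean of $m\ge Tn$ independent copies is within $\sqrt{n/m}\,\log n$ of $\mathbb EX$ in operator norm. This is the matrix Bernstein inequality [15].

**Lemma 2.2.** *Suppose positive semidefinite terms are added to $I$ one at a time, and terms already present may be decreased. Let $M_i$ be the sum just before the $i$-th addition, and let $X_i\succeq0$ be the final value of the $i$-th term. Then*
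$$\log\det\Big(I+\sum_iX_i\Big)\ge\sum_i\big(\log\det(M_i+X_i)-\log\det M_i\big).$$

*Proof.* Add the $X_i$ to $I$ in order. The sum before the $i$-th addition is $\preceq M_i$, and $\log\det(M+X)-\log\det M$ is decreasing in $M$. ∎

Sections 3 and 4 prove the following.

**Proposition 2.3.** *There is a procedure, using $n\,\mathrm{poly}$ calls and $n^{3-\delta/3+o(1)}$ operations, that finds an accepted point, returns an ellipsoid, or reports failure. Failure has probability at most $1/2$. A returned ellipsoid is centered at $0$, contains $\{x\in\mathcal C:|x|\le1\}$, and has at most $2^{-n}$ times the volume of the unit ball.*

## 3. The Algorithm

We aim for a family of cuts that is large in many directions but has a short sum. Such a family confines $\mathcal C$, within the unit ball, to a small ellipsoid. Each new cut will be cancelled by adjusting the weights of earlier ones.

### 3.1. The walk

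We keep a matrix $A$ with $n$ rows, and a vector $u$ with one variable for each column. There are three kinds of variables.

* The $n$ *initial variables* $u^{\rm in}$ have the unit vectors as columns.
* A *scalar variable* $u_j$ has a cut $c_j$ as its column, and carries a number $\lambda_j>0$.
* A *block* is a vector $a$ of $k=\lfloor n/T^9\rfloor$ variables, with an $n\times k$ matrix $Y$ of columns.

A scalar variable may be frozen. A block may receive *constraints*, each requiring its future changes to be orthogonal to one vector. Both restrictions are permanent. Let $\Pi$ be the orthogonal projector onto the changes of $u$ still permitted, and put
$$M=A\Pi A^T\succeq I,\qquad \|g\|=(g^TM^{-1}g)^{1/2}.$$
The *gain* is the sum of the increases of $\log\det M$ so far. The *loss* is the sum of the decreases.

We also keep a point $z$ with
$$\Pi u=\Pi A^Tz.\tag{3.1}$$
In particular $z^TMz\le|u|^2$. A scalar variable is created with the value $u_j^0=c_j^Tz$. A block is created with $Y^TM^{-1}Y=I$, with $a=0$, and with the constraint given by the vector $Y^Tz$. Both operations preserve (3.1).

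To *walk along* a vector $v$ is to move by
$$du=-\Pi A^TM^{-1}v\,dt,\qquad dz=-M^{-1}v\,dt .$$
This preserves (3.1) and gives $A\,du=-v\,dt$. Hence, at all times,
$$\sum_{\rm walks}t\,v+\sum_j(u_j-u_j^0)c_j+\sum_{\rm blocks}Ya=-u^{\rm in}.\tag{3.2}$$
The *path length* is the total distance travelled by $u$ in walks.

A walk proceeds in straight steps of length $1/\mathrm{poly}$, shortened when a stopping point is reached. To *monitor* a quantity with limit $\tau$ is to estimate it within $\tau/8$ after each step, and to freeze it if the estimate has absolute value at least $\tau/2$. Steps are short enough to change it by at most $\tau/8$. Its absolute value therefore never exceeds $\tau$, and is at least $\tau/4$ once it is frozen. Each $u_j$ is monitored with limit $\sqrt{\lambda_j}/4$.

To *insert* $v$ is to walk along $v$ from $t=0$ to $t=1$. The insertion is *aborted* as soon as $\det M$ falls below half its value at the start. Until then $M$ is at least half the starting matrix, since it only decreases.

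### 3.2. Probes

**Lemma 3.1.** *Let $Bh_0,\dots,Bh_{j-1}$ be given, with $j\le T$. Unless the oracle accepts, a deterministic procedure with $O(T^3)$ calls and $n\,\mathrm{poly}$ operations finds nonnegative multiples $y_i$ of the oracle's cuts whose sum $g$ is nonzero and satisfies*
$$\max_l|g^Th_l|\le4^{-T}\max_{i,l}|y_i^Th_l| .$$
*The cuts are represented in the form $B^Ta$.*

*Proof.* Pad the list with zeros to length $T$. For $x\in\mathbb R^T$, query $\sum x_lh_l$. If the cut $y$ obtained is orthogonal to all $h_l$, return it. Otherwise scale it so that $\pi=(y^Th_l)_l$ is a unit vector. Then $\pi^Tx\le0$.

Run the ellipsoid method with these vectors $\pi$, starting from the unit ball. If their convex hull has distance $\alpha$ from $0$, then some ball of radius $\alpha/2$ is never cut. After $O(T^3)$ steps we therefore have $\alpha\le16^{-T}$. A convex combination of norm at most $8^{-T}$ can now be found in $\mathrm{poly}$ operations. One of its terms has a coordinate of size at least $1/\mathrm{poly}$. ∎

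We keep a factor $F$ with $FF^T=M^{-1}$. When $M$ changes to $M'$, we alter $F$ only on the range of $F^T(M'-M)F$. The change of $F$ then has rank at most that of $M'-M$.

**Procedure 3.2 (probe).** Put $h_0=z$. For $j=1,\dots,T$, obtain $g_j$ from Lemma 3.1 applied to $h_0,\dots,h_{j-1}$, and put
$$\hat g_j=\frac{g_j}{\|g_j\|},\qquad h_j=\frac{M^{-1}\hat g_j}{\chi_j}+\frac T{\sqrt n}F\xi_j .$$
Here $\xi_j$ is a fresh standard normal vector, and $T\chi_j^2$ is a fresh chi-square variable with $T$ degrees of freedom.

A probe is *regular* if $1/2\le\chi_j\le2$ and $|\xi_j|\le2\sqrt n$ for all $j$. This fails with negligible probability. A probe is *thin* if some $g_j$ has a term $y_i$ with $\|y_i\|>2^T\|g_j\|$.

We shall see that $|u|\le n$. A regular probe that is not thin therefore satisfies
$$|\hat g_j^Th_i|\le2^{-T}n\qquad(0\le i<j).\tag{3.3}$$
A probe is *good* if it is not thin and $|\hat g_i^TM^{-1}\hat g_j|\le1/(2T)$ for all $i\ne j$. The Gram matrix of the $\hat g_j$ then has its eigenvalues in $[1/2,3/2]$.

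For $\omega\in\mathbb R^n$, define a random cut $G(\omega)$, the *wall sample*. Choose $1\le i<j\le T$ and a sign uniformly, and run a probe with $\xi_i=\pm\omega$. Put $G=\hat g_j$ if the probe is regular, is not thin, and has $\hat g_j^TF\omega\ge\sqrt n/(5T^2)$. In all other cases, including acceptance, put $G=0$.

**Lemma 3.3.** *Suppose that with probability at least $1/2$ a probe runs to its end and is neither good nor thin. Then, for standard normal $\omega$,*
$$\mathbb E\,G^TF\omega\ge\sqrt n/(15T^4).$$

*Proof.* With probability at least $1/3$ the probe is also regular. Some pair $i<j$ then has $|\hat g_i^TM^{-1}\hat g_j|>1/(2T)$. By (3.3), this pair has $|\hat g_j^TF\xi_i|\ge\sqrt n/(5T^2)$. There are at most $T^2$ choices of pair and sign, and $G^TF\omega$ is never negative. ∎

### 3.3. Statement of the algorithm

The iterations are grouped into *periods*. Put $s=\lfloor n/T^{13}\rfloor$. The number $m_0=\mathrm{poly}$, the matrices $Y$ and the further constraints on blocks are specified in Section 4.1.

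**Algorithm 3.4.**

*Step 0)* Set $A=F=I$, $u=0$ and $z=0$. Begin a period.

*Step 1)* If the gain is at least $8n\log n$, stop and return the ellipsoid of Proposition 4.7.

*Step 2)* Run $\lceil\log^2n\rceil$ probes. If one is good, go to Step 3. Otherwise, if one is thin, go to Step 4. Otherwise go to Step 5.

*Step 3)* Insert $\beta\sum_j\hat g_j$. Unless this is aborted, create $T$ scalar variables with $c_j=\sqrt\beta\,\hat g_j$ and $\lambda_j=2\beta$. Go to Step 6.

*Step 4)* Let $g$ be a sum that makes the probe thin, and let $y$ be its term of largest norm. Scale both so that $\|y\|=\beta2^T$, and insert $g$. Unless this is aborted, walk along the vector $v=\pm y$ with $v^Tz\ge0$ until $y^Tz=0$. Then create a scalar variable with $\lambda_j=\beta T$, whose column is the positive multiple of $y$ with $\|c_j\|^2=2^{\lfloor\beta T\rfloor}-1$. Go to Step 6.

*Step 5)* This is a *wall iteration*. Draw $m_0$ independent wall samples with standard normal $\omega$, and insert $\beta$ times their mean. Postpone the freezing of scalar variables until the insertion is over.

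*Step 6)* If the period contains $s$ completed wall iterations, create a block and begin a new period. Otherwise, begin a new period if $M$ has had more than $n/T^{10}$ rank-one changes in this one. Go to Step 1.

The postponement in Step 5 is harmless, because that walk has length at most $2\beta=o(\sqrt{\lambda_j})$. We report failure if the number of iterations or the path length reaches $n$, if a construction cannot be carried out, or if the budget of Proposition 2.3 is exhausted.

The gain always stays below $9n\log n$, and each block adds $k\log2$ to it. So there are at most $T^{10}$ blocks.

## 4. Convergence Results

We first count the iterations. Section 4.1 shows how the vectors $Ya$ are made out of cuts, and Section 4.2 counts the operations.

**Proposition 4.1.** *Suppose the probes in Step 2 are regular and the blocks receive at most $n/T^{12}$ constraints in all. Then the number of iterations and the path length are $O(nT^{-1/3}\log n)$, and there are $O(n/T^2)$ wall iterations. When the algorithm stops in Step 1, $\det M\ge n^{7n}$.*

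*Proof.* Consider the first $\nu\le n$ iterations, the last possibly unfinished. We begin by bounding $|u|^2$, assuming inductively that $|u|\le n$.

At the start of an insertion, $\|v\|^2\le2\beta^2T=2T^{-1/3}$, and $v^Tz$ is negligible by Lemma 3.1. Let $u'$ and $z'$ be the values at time $t$. By (3.1), $u^T(u'-u)=-t\,v^Tz$. Also $|u'-u|\le\sqrt2\|v\|$. So $|u|^2$ grows by $O(T^{-1/3})$.

In Step 3, $z'-z$ has norm at most $2\|v\|$ with respect to the starting matrix $M$. The initial values of the new variables therefore satisfy $\sum_j(u_j^0)^2=O(\beta T^{-1/3})$. In Step 4 the initial value is $0$.

In the second walk of Step 4, $|u|^2$ decreases at the rate $2v^Tz/\|v\|$ per unit length. The quotient $v^Tz/\|v\|$ is nonnegative. It decreases at rate $1$, and freezes and constraints can only lower it. A walk of length $x$ thus lowers $|u|^2$ by at least $x^2$.

It follows that $|u|^2=O(\nu T^{-1/3})$ and that the path length is $O(\nu)$.

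The creation of $u_j$ gains at most $\lambda_j$, and a frozen variable has $u_j^2\ge\lambda_j/256$. Since $Y^TM^{-1}Y=I$ when a block is created, each constraint lowers that block's term in Lemma 2.2 by at most $\log2$. Hence
$$\text{loss}\le256|u|^2+n/T^{12}=O(\nu T^{-1/3})+n/T^{12}.$$
An aborted insertion loses at least $\log2$, so the same bound holds, up to a constant, for the number of aborted iterations.

A completed Step 3 or Step 4 gains at least $\beta T/3=T^{1/3}/3$. There are thus $O(nT^{-1/3}\log n)$ of them. Apart from the creation of blocks, $M$ has at most $nT$ rank-one changes. So there are at most $2T^{11}$ periods, and at most $2n/T^2$ completed wall iterations. A wall iteration can be aborted only if a constraint is added during it.

Summing gives $\nu=O(nT^{-1/3}\log n)$. The loss is then at most $n$, which proves the last claim. ∎

### 4.1. Making the blocks out of cuts

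We keep a matrix
$$N=I+\sum_ic_ic_i^T\succeq M.$$
The sum runs over the *permanent cuts*. These are the columns of all scalar variables, frozen or not, and some further cuts added with each block. Each has a number $\lambda_i\ge1/\mathrm{poly}$ and two properties:

**(P1)** Its addition raised $\log\det N$ by at most $\lambda_i$.

**(P2)** The multiple $2T^{-25}\sqrt{\lambda_i}\,c_i$ is set aside for it in the left side of (3.2).

For scalar variables, (P1) follows from $N\succeq M$. In Step 3 the weight of $\hat g_j$ in (3.2) is $\beta+\sqrt\beta(u_j-u_j^0)\ge\beta/2$. In Step 4 the second walk and the new variable change the weight of $y$ by $o(1)$. So (P2) holds as well.

Put $W=\beta s/2$, $\kappa=T^5\sqrt n$ and $\ell=T^{23}$. Choose $P$, $1/\theta$, $1/\eta$, $\gamma/n$ and $m/n$, in this order, as powers of $T$. With $D=2\ell n/P$ and $\rho=T^{-36}/P$, they are to be so large that
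$$\frac{\kappa^2D}{W^2}\le\frac1{T^2},\qquad \frac{\theta D}{\rho^2}\le\frac n{PT^{24}},\qquad \frac{\kappa^2P\eta}\theta\le\frac n{PT^{24}},\qquad \frac{\theta D}\gamma\le\eta^2,$$
$$m\ge\frac{PT^{11}n}{\eta^2}+\frac{T\gamma\kappa^2n}{\theta W^2}.\tag{4.1}$$
Put $m_0=\lceil m/s\rceil$. The step length of the walk is chosen last.

Consider a period that ends with a block. Let $M^+$ be the matrix $M$ at its start, plus all terms $c_jc_j^T$ created during it. Then $M\preceq M^+$ throughout the period, and $M^+\preceq N$ at its end. Also $\det M^+\le n^{9n}$, since $\log\det M^+$ is at most the gain.

Choose a factor $F^+$ of $(M^+)^{-1}$ that differs from the period's first $F$ in rank at most $n/T^{10}$. For this block we use coordinates in which $F^+=I$.

From now on $G(\omega)$ is the wall sample of a uniformly chosen completed wall iteration of the period, taken with the $M$, $F$ and $z$ of that iteration. Thus $|G|\le1$. Because the oracle is memoryless, we can draw $G(\omega)$ at any later time, for any $\omega$.

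Put $\psi(x)=\min(1,\max(0,x))$. A list of cuts $o_i$ *covers* a law $\mu$ of $\omega$ *with deficit* $\zeta$ if
$$\sum_i(o_i^Tx)_+\ge W\big(\mathbb E_\mu\psi(G^Tx)-\zeta\big)\qquad\text{whenever }|x|\le n^{10}.$$

**Lemma 4.2.** *Except with negligible probability, the following hold for every block, with $\mu_1$ the standard normal law.*

*(a) The matrix $J_1=\mathbb E_{\mu_1}G\omega^T$ has trace at least $\sqrt n/(16T^4)$.*

*(b) The samples of the $s$ completed wall iterations, each multiplied by $\beta/(2m_0)$, cover $\mu_1$ with deficit $\eta$.*

*Proof.* (a) If the hypothesis of Lemma 3.3 fails, Step 5 is reached with negligible probability. The factor $F$ of a wall iteration has $|F^{-1}|_{op}\le1$ and $\operatorname{rank}(I-F^{-1})\le2n/T^{10}$. Its sample has $|F^TG|\le1$, and
$$G^T\omega=G^TF\omega-(F^TG)^T(I-F^{-1})\omega .$$
The last term has expectation at most $|I-F^{-1}|_{HS}\le3\sqrt n/T^5$. Now apply Lemma 3.3.

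(b) Both $M^+$ and the set of completed iterations depend on the samples, so we argue in the original coordinates. Fix a point $x$ and a set of $s$ iteration numbers. Over the wall samples $g$ of these iterations, sum the conditional mean of $\psi(g^Tx)$ minus $\psi(g^Tx)$. By Azuma's inequality, this sum exceeds $\eta sm_0/2$ with probability at most $e^{-\eta^2m/8}\le e^{-Tn}$.

Call $x$ bad if this happens for one of the at most $2^n$ sets. By Fubini's theorem and Markov's inequality, except with negligible probability, the bad points with $|x|\le2n^{10}$ have less than $n^{-6n}$ times the volume of the unit ball.

Suppose $x$ violates (b). Then every point within $M^+$-distance $1/n$ of $x$ is bad. These points have norm at most $2n^{10}$, since $M^+\succeq I$. Their relative volume is $n^{-n}(\det M^+)^{-1/2}\ge n^{-6n}$, a contradiction. ∎

The list in (b) is half of what the wall iterations put into (3.2). The next lemma trades such a list for fresh samples.

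**Lemma 4.3.** *Let $n\,\mathrm{poly}$ cuts $o_i$, of norm at most $1$, cover $\mu$ with deficit $\zeta$. Let $g_1,\dots,g_m$ have norm at most $1$, and suppose that*
$$\frac1m\sum_l\psi(g_l^Tx)\le\mathbb E_\mu\psi(G^Tx)+\eta\qquad\text{whenever }|x|\le n^{10}.$$
*With $n^{2.89}\mathrm{poly}$ operations we can find $t_l,t_i'\in[0,1]$ such that*
$$\frac1m\sum_lt_l\ge1-\zeta-\eta,\qquad \Big|\frac Wm\sum_lt_lg_l-\sum_it_i'o_i\Big|\le n^{-8}.$$

*Proof.* By the minimax theorem,
$$\max_{t,t'}\Big\{\frac1m\sum t_l-n^{10}\Big|\frac1m\sum t_lg_l-\frac1W\sum t_i'o_i\Big|\Big\}
=\min_{|x|\le n^{10}}\Big\{\frac1m\sum(1-g_l^Tx)_++\frac1W\sum(o_i^Tx)_+\Big\}.$$
Since $(1-x)_+\ge1-\psi(x)$, the right side is at least $1-\zeta-\eta$. So the first inequality can be met with residual at most $Wn^{-10}$.

Minimizing the squared residual is a convex quadratic program in $n\,\mathrm{poly}$ variables. Its data are polynomially bounded, and a feasible point at distance $n^{-O(1)}$ from the boundary is known. Path following [12, 13] reaches accuracy $n^{-C}$ in $\sqrt n\,\mathrm{poly}$ iterations, each of which costs one inversion. ∎

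The life of a block is divided into *windows*, in each of which the path length grows by $\ell$. A *generation* consists of $\lceil n/(P\ell)\rceil$ windows, so a block has at most $P$ generations. The *reserve* of a block consists of the unit vectors of the original coordinates and the permanent cuts that precede the block. We denote all of these by $c_i$.

**Updating Scheme 4.4 (generation $p$ of a block).** The generation begins with a list of cuts. For $p=1$ this is the list of Lemma 4.2(b).

*(a) Sampling.* Let $\Delta_1,\dots,\Delta_{p-1}$ be the final values of the vector $\Delta$, defined in (d), in the earlier generations. They are mutually orthogonal. Let $\Omega_p$ project onto their orthogonal complement. Let $\mu_p$ have density $\prod_{j<p}(1+\operatorname{clip}(\Delta_j^T\omega))$ with respect to $\mu_1$, where $\operatorname{clip}$ truncates to $[-1,1]$. This law is sampled by biasing the signs of $p-1$ orthogonal components.

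Draw $m$ independent pairs $(g_l,\omega_l)=(G(\omega),\Omega_p\omega)$ with $\omega\sim\mu_p$. The $\omega_l$ are standard normal in the range of $\Omega_p$.

*(b) Exchange.* Apply Lemma 4.3 with $\zeta=7p\eta$. Replace $\sum t_i'o_i$ by $(W/m)\sum t_lg_l$, and leave the rest of the old list in place. Call $l$ *active* if $t_l\ge1/2$.

*(c) Creation, for $p=1$ only.* Put $\hat J=\frac1m\sum_{l\text{ active}}g_l\omega_l^T$. Choose an $n\times k$ matrix $S$ with $|S|_{op}\le\kappa$ such that $Y=\hat JS$ satisfies $Y^TM^{-1}Y=I$.

Apply the same exchange to the other half of what the wall iterations inserted. Use it to make the vectors $\sqrt{\lambda}\,g_l$, for active $l$, permanent cuts with $\lambda=2\kappa^2/m$.

*(d) Initial constraints.* Put $\Delta=S(a-a^0)/W$, where $a^0$ is the value of $a$ at the start of the generation. Constrain $a$ so that $\Delta$ stays in the range of $\Omega_p$ and stays orthogonal to $\sum_{l\text{ inactive}}\omega_l$. Also keep $\Delta$ orthogonal to the top $\eta^{-2}$ right singular vectors of the linear map
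$$\hat{\mathcal T}:x\mapsto\frac1m\sum_lg_l\,x^T(\omega_l\omega_l^T-\Omega_p).$$

*(e) Steps.* An active sample has weight $(W/m)(t_l+w_l)$, where $w_l=\omega_l^T\Delta+e_l$. There are also variables $f_i,f_i'$ for the reserve. All of $e,f,f'$ start at $0$, and their *cost* is $(\gamma/m)|e|^2+|f|^2+|f'|^2$. Monitor $w_l$ with limit $1/2$. For permanent cuts, monitor $f_i$ with limit $\rho\sqrt{\lambda_i}$.

When $a$ changes by $da$, make the change $(de,df,df')$ of least cost that leaves frozen quantities fixed and satisfies
$$Y\,da=\frac Wm\sum_{l\text{ active}}dw_l\,g_l+\sum_i\Big(df_i+\frac{df_i'}n\Big)c_i .\tag{4.2}$$
This least cost is a quadratic form $da^TH\,da$, which increases as quantities are frozen.

Before each step with $da\ne0$, estimate $da^TH\,da/|da|^2$ within a factor $2$. If the estimate exceeds $\theta$, add the two constraints given by the vectors $da$ and $H\,da$, and recompute the step. We call this a *trim*.

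*(f) Windows.* At the start of each window add two constraints. One is given by $a-a^0$. The other is given by the sum of the vectors $H\,da$ over the steps taken in this generation.

The samples with their final weights form the list for generation $p+1$.

Put $J_p=\mathbb E\,g_l\omega_l^T$ and $\mathcal T=\mathbb E\hat{\mathcal T}$. With probability $1-o(1)$, every generation satisfies (F2) and the following estimates:
$$\Big|\frac1m\sum g_l\omega_l^T-J_p\Big|_{HS}\le\eta,\qquad|\hat{\mathcal T}-\mathcal T|_{op}\le\eta,\tag{4.3}$$
$$\Big|\frac1m\sum(1+\omega_l^T\Delta)\psi(g_l^Tx)-\mathbb E(1+\omega_1^T\Delta)\psi(g_1^Tx)\Big|\le\eta\qquad(|\Delta|\le1,\ |x|\le n^{10}).\tag{4.4}$$

The first error has mean square at most $n/m$, so Markov's inequality and (4.1) apply. The second estimate is (F3), since $|g_l|\le1$ and $\mathbb E(\omega_l\omega_l^T-\Omega_p)^2\preceq(n+1)I$. Discarding the event $|\omega_l|>2\sqrt n$ has a negligible effect there. The summands in (4.4) are subgaussian, and a net of $n^{O(n)}$ pairs $(\Delta,x)$ suffices. We assume these estimates from now on.

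By (F2), for every index set $\mathcal L$,
$$\Big|\frac1m\sum_{l\in\mathcal L}g_l\omega_l^T\Big|_{HS}^2\le\frac{2|\mathcal L|}m.\tag{4.5}$$

We can now check that (c) is possible. The inactive samples form a fraction $O(\eta)$. So $\operatorname{tr}\hat J\ge\sqrt n/(20T^4)$ and $|\hat J|_{HS}\le2$. Singular values below $2/\kappa$ sum to at most $2\sqrt n/T^5$. By the Cauchy-Schwarz inequality, at least $n/(CT^8)\ge k$ singular values are at least $2/\kappa$.

Using (F1), we find a $k$-dimensional subspace on which $\|\hat Jx\|\ge|\hat Jx|\ge|x|/\kappa$. The columns of $S$ are a basis of it that is orthonormal for the form $\|\hat Jx\|^2$.

By (F2), $YY^T\preceq(2\kappa^2/m)\sum_{l\text{ active}}g_lg_l^T$. So $N\succeq M$ is preserved. Property (P1) holds because $|g_l|\le1$ and $N\succeq M^+$. Property (P2) holds because $W/(2m)\ge2T^{-25}\lambda$.

**Lemma 4.5.** *In generation $p$ the following hold.*

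*(i) At all times $|\Delta|\le1/T$, the cost of $(e,f,f')$ is at most $2\theta D$, and at most $n+Cm\theta D/\gamma$ samples are frozen.*

*(ii) The initial list covers $\mu_p$ with deficit $7p\eta$.*

*(iii) $|J_p-J_1\Omega_p|_{HS}\le p\eta$.*

*Proof.* (i) In each window $a$ moves by at most $\ell$, orthogonally to its earlier displacement. So $|a-a^0|^2\le D$, and (4.1) gives $|\Delta|\le1/T$.

Use the inner product defined by the cost. Let an earlier step have data $da$ and $H$, and let a later one have $da'$. The later change of $(e,f,f')$ satisfies all conditions that were imposed on the earlier step, with $da'$ in place of $da$. Since the earlier change had least cost, the inner product of the two changes is $(H\,da)^Tda'$.

By (f), the displacement of $(e,f,f')$ in a window is therefore orthogonal to its value at the start of the window. By (e), this displacement has cost at most $2\theta\ell^2$. Summing over windows gives the bound $2\theta D$.

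Let $\mathcal L$ be the set of $l$ with $|\omega_l^T\Delta|\ge1/16$. By (F2), $|\mathcal L|/256\le C(n+|\mathcal L|\log n)/T^2$. Hence $|\mathcal L|\le n$, and then
$$\sum_{l\in\mathcal L}|\omega_l^T\Delta|\le n.\tag{4.6}$$
A frozen sample has $|w_l|\ge1/8$, so it lies in $\mathcal L$ or has $|e_l|\ge1/16$. This proves (i).

(ii) The case $p=1$ is Lemma 4.2. Suppose (ii) holds for $p$. By (4.4) with $\Delta=0$, the exchange is possible. Write the final weight of $g_l$ as $(W/m)\bar t_l$. Then
$$1+\omega_l^T\Delta_p-\bar t_l=\begin{cases}1-t_l-e_l&\text{if $l$ is active,}\\ 1-t_l+\omega_l^T\Delta_p&\text{otherwise.}\end{cases}$$
The second expression is nonnegative unless $l\in\mathcal L$. By (d), the numbers $\omega_l^T\Delta_p$ sum to zero over the inactive samples. The mean of the $|e_l|$ is at most $2\eta$.

Together with (4.6), this shows that the positive parts of the left sides have mean at most $(7p+4)\eta$. By (4.4),
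$$\frac1m\sum\bar t_l(g_l^Tx)_+\ge\mathbb E_{\mu_p}(1+\Delta_p^T\omega)\psi(G^Tx)-(7p+5)\eta .$$
Since $|\Delta_p|\le1/T$, clipping $\Delta_p^T\omega$ has a negligible effect. This gives (ii) for $p+1$.

(iii) Apply Bessel's inequality to each coordinate of $g_1$ and the Hermite polynomials of degree two in $\omega_1$. This gives $|\mathcal T|_{HS}^2\le2\mathbb E|g_1|^2\le2$. All singular values of $\mathcal T$ after the first $\eta^{-2}$ are thus at most $\sqrt2\eta$.

By (4.3) and (d), $|\mathcal T(\Delta_p)|_{HS}\le4\eta|\Delta_p|$. Up to the negligible effect of clipping,
$$J_{p+1}=\big(J_p+\mathcal T(\Delta_p)\big)\Omega_{p+1}.$$
Now use induction. ∎

**Lemma 4.6.** *The blocks receive at most $n/T^{12}$ constraints in all.*

*Proof.* Consider one generation, and let $H$ be its latest cost form, restricted to the directions permitted after (d). We claim that $a^THa\le\theta|a|^2/8$ on a subspace of codimension $O(n/(PT^{24}))$.

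For a direction $a$, put $\Delta=Sa/W$. Take $e_l=-\omega_l^T\Delta$ on frozen samples and $e_l=0$ elsewhere. By (F2), Lemma 4.5(i) and (4.1), this costs at most
$$\frac\gamma m\,C\Big(n+\frac{m\theta D}\gamma\Big)\log n\cdot\frac{\kappa^2}{W^2}|a|^2\le\frac\theta{16}|a|^2 .$$

Let $J'$ be the sum of $g_l\omega_l^T/m$ over the active samples that are not frozen. By (4.2), the reserve must supply the vector
$$x=(\hat J\Omega_p-J')Sa.$$
The inactive and frozen samples form a fraction $O(P\eta)$. By (4.3), (4.5) and Lemma 4.5(iii), the matrix applied to $a$ has squared Hilbert-Schmidt norm $O(\kappa^2P\eta)$. After imposing $O(\kappa^2P\eta/\theta)$ linear conditions on $a$, we have $|x|^2\le\theta|a|^2/32$.

Let $N_0\succeq M^+$ be the sum of $c_ic_i^T$ over the reserve. Let $N_1$ be the same sum over those $i$ for which $f_i$ is not frozen. The frozen indices have $\sum\lambda_i\le32\theta D/\rho^2$. By (P1) and Lemma 2.2, this also bounds $\log\det N_0-\log\det N_1$.

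So only $O(\theta D/\rho^2)$ eigenvalues of $N_0^{-1/2}N_1N_0^{-1/2}$ are below $1/2$. After that many further conditions on $a$, the variables $f$ supply $x$ at cost $x^TN_1^{-1}x\le2|x|^2$. With (4.1), this proves the claim. Using $f'$ instead of $f$ shows that $|H|_{op}\le n^C$.

Let $a_1,\dots,a_j$ be the unit directions at which trims occurred, and let $H_1,\dots,H_j\preceq H$ be the forms at those times. The $a_i$ are orthonormal and satisfy $a_i^TH_ia_i\ge\theta/2$. Each $a_i$ is $H_i$-orthogonal to all later directions. So its squared $H$-distance from their span is at least $\theta/2$.

The determinant of $H$ on the span of the $a_i$ is therefore at least $(\theta/2)^j$. By the claim, it is at most $(\theta/8)^j\,n^{O(n/(PT^{24}))}$. Hence $j=O(n\log n/(PT^{24}))$.

There are at most $PT^{10}$ generations, so trims give $O(n\log n/T^{14})$ constraints. Windows give $O(n/T^{13})$. All other constraints number $\mathrm{poly}$. ∎

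These arguments apply as long as the number of iterations and the path length are below $n$. Proposition 4.1 shows that neither reaches $n$.

**Proposition 4.7.** *When the algorithm stops in Step 1, the ellipsoid $\{x:x^TNx\le4n^6\}$ has the properties in Proposition 2.3. This can be verified with $n^{2.38}\mathrm{poly}$ operations.*

*Proof.* Return to the original coordinates, and substitute (4.2) and the exchanges into (3.2). All samples have nonnegative weights.

One generation changes the coefficient of a permanent cut by at most $2\rho\sqrt{\lambda_i}$. All generations together thus use at most half of what (P2) sets aside. More than $c_i/n$ remains.

We obtain an explicit nonnegative combination of cuts, with sum $g$, that contains $\sum c_i/n$, where $i$ ranges over the permanent cuts. Moreover $g=g'+g''$. The vector $g'$ comes from $u^{\rm in}$ and the unit vectors of the reserves, and has $|g'|\le n^2$. The vector $g''$ collects the residuals of the exchanges, and has $g''^TN^{-1}g''\le n^{-14}$.

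Let $x\in\mathcal C$ with $|x|\le1$, and put $|x|_N=(x^TNx)^{1/2}$. Then
$$|x|_N\le1+\sum_ic_i^Tx\le1+n\,g^Tx\le1+n^3+n^{-6}|x|_N .$$
So $|x|_N\le2n^3$. The volume bound follows from $\det N\ge\det M\ge n^{7n}$.

The algorithm checks the weights, the two norms and the determinant. It reports failure if any check fails. ∎

### 4.2. The work per iteration

**Lemma 4.8.** *The probes of Step 2 can be run with $n^{2+o(1)}$ operations per iteration, at a negligible change in the law of the whole run.*

*Proof.* Choose a uniformly random orthogonal matrix $U$ once, and maintain $BFU$ along with $F$. At the start of an iteration, compute $Bz$ and multiply $BFU$ by $\mathrm{poly}$ fresh normal vectors, using (F1).

A cut is known in the form $g=B^Ta$. So any one coordinate of $U^TF^Tg$ costs $O(n)$ operations, and so does its inner product with one of the prepared normal vectors. From $T$ such inner products we obtain $\chi\|g\|$. It remains to produce
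$$Bh=\frac T{\sqrt n}BFU\xi,\qquad\xi\sim\mathcal N(\bar\xi,I),\qquad\bar\xi=\frac{\sqrt n\,U^TF^Tg}{T\chi\|g\|}.$$

Algorithm 3.4, run with exact sampling, is independent of $U$. Except with negligible probability, every vector $\bar\xi$ in that run therefore has all coordinates at most $2T^{-1}\log n$ in absolute value.

Put $\pi=4T^{-1}\log^2n$, and let $\phi$ be the normal density. For such $\bar\xi$,
$$\phi(x-\bar\xi_i)\ge(1-\pi)\phi(x)\qquad\text{whenever }|x|\le\log n .$$
Start from a prepared normal vector, and select each coordinate with probability $\pi$. For each selected $i$, compute $\bar\xi_i$ and redraw the coordinate from the density proportional to $(\phi(x-\bar\xi_i)-(1-\pi)\phi(x))_+$. Rejection sampling does this with $\mathrm{poly}$ operations, using a Taylor polynomial for the exponential.

Conditionally on $U$ and the past, the result has the required law up to negligible total variation. The two runs can thus be coupled, one vector $h$ at a time.

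Correcting the prepared product costs $O(n)$ for each selected coordinate. This is $O(\pi n^2)$ for each $h$, and there are $O(T\log^2n)$ vectors $h$. At the end, all cuts and their terms are multiplied together by $B^T$ and $F^T$, and the probes are classified. ∎

**Lemma 4.9.** *The walks, with parts (e) and (f) of Scheme 4.4, cost $n^{2+o(1)}$ operations per iteration, $O(n^2T)$ per constraint, and $n^{2.95+o(1)}\mathrm{poly}$ besides. Their estimates fail with negligible probability.*

*Proof.* A step solves one square linear system of order $n\,\mathrm{poly}$. It consists of the optimality conditions for $du$, followed by those for each current generation. We include $dz$, $dw$ and $H\,da$ among the unknowns.

Each new constraint is orthonormalized against the earlier ones of its block, and dropped if it is redundant. The system is then nonsingular, because $u^{\rm in}$ and $f'$ are never frozen.

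A freeze, a constraint or a new scalar variable borders the matrix with one row and one column. The border vector is a unit vector, a vector supported on one block, or a cut, respectively. There are $n\,\mathrm{poly}$ borders and steps in all.

Put $b=\lfloor n^{0.05}\rfloor$. After every $b$ borders or steps we *refresh*, in three parts.

1. We update the stored inverse $Z^{-1}$ by a correction of rank $O(b)$.
2. We bring all variables up to date exactly.
3. We draw $b$ Gaussian sketching matrices with $b^2\mathrm{poly}$ rows each. We multiply them by $Z^{-1}$ and by the coefficient vectors of the monitored quantities.

By (F1), a refresh costs $n^{2+o(1)}\mathrm{poly}$. When a generation begins, we invert from scratch and refresh.

Between refreshes, the old unknowns are given by $Z^{-1}x$, where $x$ is a combination of the right side and the pending borders. The coefficients and the new unknowns come from a Schur complement of order $O(b)$. Its entries are obtained as follows.

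* An entry involving a unit vector costs $O(n)$.
* Entries between cuts need one product, per iteration and per refresh, of an $n\times n$ part of $Z^{-1}$ with the cuts of the current iteration.
* A constraint is multiplied once by the parts of $Z^{-1}$ that belong to the blocks and to $z$. This costs $O(n^2T)$, since the blocks have at most $nT$ variables.

The same products give $dz$ and $\|v\|$. The factor by which a freeze or a constraint changes $\det M$ is its Schur pivot, up to sign. A vector needed to state a constraint consists of $k$ coordinates of some $Z^{-1}x$, where $x$ has $O(nT)$ nonzero entries. It costs $O(n^2T)$.

For each proposed step we use an unused sketch, applied separately to the scalar variables, each $da$, and each $(de,df,df')$ scaled to have Euclidean cost. Since the sketch has already been multiplied by $Z^{-1}$, this costs $n^{1.1}\mathrm{poly}$. It gives the norms needed in (e) within ten percent.

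The change of a monitored quantity is a linear functional of these vectors, with norm at most $\mathrm{poly}$. The sketch estimates it within $\tau/(8b)$. The accumulated error thus stays below $\tau/8$ until the next refresh. ∎

*Proof of Proposition 2.3.* By Proposition 4.1, the work in Lemmas 4.8 and 4.9 is $n^{3+o(1)}T^{-1/3}$. Three other costs remain.

We update $F$ and $BFU$ at the end of each iteration, in pieces of rank at most $n^{0.1}$. This costs $n^{2+o(1)}$ per iteration and $n^{2.9+o(1)}T$ besides. When a block is created, we recompute them.

The $m_0$ probes of a wall iteration run side by side, with exact products, in $T$ rounds of $n^{2+o(1)}$ operations. All wall iterations together cost $n^{3+o(1)}/T$.

For Scheme 4.4(a), store a copy of $F$ at the start of the period, and again whenever the rank of the changes since the last copy exceeds $\sqrt n$. A period has $O(\sqrt n)$ copies. Each factor needed is a copy plus a stored term of rank at most $\sqrt n$. Running together the probes that use the same copy, we draw $m$ samples with $n^{2.88}\mathrm{poly}$ operations. The exchange costs $n^{2.89}\mathrm{poly}$. The Gram matrix of $\hat{\mathcal T}$ is
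$$m^{-2}\sum_{l,l'}(g_l^Tg_{l'})(\omega_l\omega_l^T-\Omega_p)(\omega_{l'}\omega_{l'}^T-\Omega_p),$$
which takes a constant number of matrix products of order $m$. There are $\mathrm{poly}$ generations.

Finally, there are $n\,\mathrm{poly}$ probes, each with $O(T^4)$ calls. The exceptional events have total probability $o(1)$. ∎

## 5. Initialization of the Algorithm

We now remove the homogeneous form. The case $B_0=I$ of the next result is Theorem 1.1.

**Proposition 5.1.** *Let $B_0$ be a given matrix with $n$ columns and at most $2n$ rows. Let $\mathcal B$ be an unknown ball of radius $r$ inside the ball of radius $R$ about the origin. Suppose a memoryless oracle, given $B_0y$, either accepts or returns $a$ with $B_0^Ta\neq0$ and $a^TB_0(y'-y)\ge0$ for all $y'\in\mathcal B$. Then an accepted query can be found within the bounds of Theorem 1.1.*

*Proof.* For bounded $n$, use the ellipsoid method. Otherwise scale so that $R=1$, and let $\mathcal C=\{t(y,1):y\in\mathcal B,\ t\ge0\}$. Answer a query $(y,t)$ with the cut $(0,1)$ if $t\le0$. If $t>0$, call the oracle at $B_0y/t$ and answer $(a,-a^TB_0y/t)$. Assumption 2.1 holds in dimension $n+1$, with $B=\operatorname{diag}(B_0,1)$.

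The part of $\mathcal C$ with $t\le1/2$ lies in the unit ball and contains a ball of radius $r/16$. Run the procedure of Proposition 2.3, repeating it after a failure. When it returns an ellipsoid, map that ellipsoid linearly onto the unit ball and absorb the map into $B$.

The image of this part of $\mathcal C$ stays in the unit ball, and its volume grows each time by a factor at least $2^{n+1}$. So at most $\log_2(16/r)$ ellipsoids are returned. Choose $\delta$ so that $\mathrm{poly}\le n^\varepsilon$, and put $c=\delta/4$. ∎

**Corollary 5.2.** *Let $K$ be compact and as in Theorem 1.1. Let $f(y)=\frac12y^TQy+q^Ty$, where $Q$ is a given positive semidefinite matrix, and let $0<\alpha<1$. Put $L=\log(2R/(r\alpha))$. With $O(n^{1+\varepsilon}L)$ calls and $O(n^{3-c}L)$ operations, including all work with $Q$, we can find with probability at least $2/3$ a point $y\in K$ such that*
$$f(y)-\min_Kf\le\alpha\big(\max_Kf-\min_Kf\big).$$

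*Proof.* Take $B_0y=(y,Qy)$. A query then gives $f(y)$ and $\nabla f(y)$ in $O(n)$ operations. If $y\notin K$, use the cut of the oracle for $K$. Otherwise record $y$ and use $-\nabla f(y)$.

The points satisfying the conclusion contain a ball of radius $\alpha r$. It is obtained by shrinking the ball in $K$ towards a minimizer. Until such a point is queried, the run agrees with a run of Proposition 5.1 in which exactly these points are accepted.

Stop after three times the larger constant in the expected bounds has been used up, or if the run breaks down. Doubling this allowance makes Markov's inequality cover calls and operations together. Return the best recorded point. ∎

## 6. Remarks

(1) No objective function is needed. For example, let $\Phi:\mathbb R^n\to\mathbb R^n$ be nonexpansive, with a fixed point of norm at most $R$, and let $0<\alpha\le R$. If $|\Phi(y)-y|>\alpha$, then $\Phi(y)-y$ separates $y$ from the ball of radius $\alpha/2$ about that fixed point. Proposition 5.1 thus finds $y$ with $|\Phi(y)-y|\le\alpha$, with $L=O(\log(2R/\alpha))$.

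(2) The oracle must be fixed before the algorithm makes its random choices, because Scheme 4.4(a) returns to earlier walls with new queries. It is not enough that repeated queries receive the same answer. Nothing is claimed for an oracle whose answers depend on the history of the run.

(3) In [9] the algorithm may instead declare that $K$ contains no ball of radius $r$. Stopping our algorithm after a constant multiple of its expected time solves this version with bounded probability of error.

(4) The constant $c$ is very small, and we have not tried to improve it. We count exact arithmetic operations and make no claim about bit complexity. The number of calls exceeds the optimal one by a factor $n^\varepsilon$. Whether a power of $n$ can be saved with $O(nL)$ calls remains open.
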